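\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Fix}{Fix}

\begin{document}

\begin{center}
{\large\bf A Short Convergence Proof for the General Viscosity\\ Implicit Midpoint Rule}

\vspace{.3cm}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{.4cm}
\noindent{\bf Abstract:} We give a short, self-contained proof of Rizvi's strong convergence theorem for the general viscosity implicit midpoint rule in Hilbert space. It consists of one claim: every sufficiently late step either ends within $\varepsilon$ of the solution or reduces the error by a prescribed factor. The proof needs no preliminary bound on the sequence, no comparison of consecutive steps and no lemma on recursive inequalities. The parameters need only tend to zero and have a divergent sum, and the strongly positive operator need not be self-adjoint.

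\section{Introduction}

Let $H$ be a real Hilbert space, and write $\to$ and $\rightharpoonup$ for strong and weak convergence in $H$. We work with three mappings of $H$ into itself: a \emph{nonexpansive mapping} $S$ with nonempty fixed point set $\Fix(S)$, a \emph{contraction} $Q$ with constant $\alpha\in(0,1)$, and a \emph{strongly positive} bounded linear operator $B$ with constant $\bar\gamma>0$. Thus, for all $x,y\in H$,
\[
\|Sx-Sy\|\le\|x-y\|,\quad \|Qx-Qy\|\le\alpha\|x-y\|,\quad \langle Bx,x\rangle\ge\bar\gamma\|x\|^2 .
\]
We also fix $\gamma$ with $0<\gamma<\bar\gamma/\alpha$.

Building on the iterations of Halpern \cite{Halpern} and Moudafi \cite{Moudafi}, Marino and Xu \cite{Marino} used the explicit scheme
\begin{equation}\label{explicit}
x_{n+1}=\alpha_n\gamma Qx_n+(I-\alpha_nB)Sx_n
\end{equation}
to approximate the solution of the variational inequality
\begin{equation}\label{VI}
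z\in\Fix(S),\qquad \langle (B-\gamma Q)z,p-z\rangle\ge0\quad\text{for all }p\in\Fix(S).
\end{equation}

Alghamdi {\it et al.} \cite{Alghamdi} adapted the implicit midpoint rule of numerical analysis to nonexpansive mappings in 2014, and Xu {\it et al.} \cite{XAS} added a viscosity term in 2015; see \cite{Yao,Zaccone} for variants. In 2016, Rizvi \cite{Rizvi} combined this rule with \eqref{explicit}:
\begin{equation}\label{rule}
x_{n+1}=\alpha_n\gamma Qx_n+(I-\alpha_nB)S\Big(\frac{x_n+x_{n+1}}2\Big),\qquad n\ge0 .
\end{equation}
His main result \cite[Theorem 3.1]{Rizvi} states that $\{x_n\}$ converges strongly to the solution of \eqref{VI} if $\bar\gamma/\alpha<\gamma+1/\alpha$ and the numbers $\alpha_n\in(0,1)$ satisfy
\begin{enumerate}
\item[(i)] $\alpha_n\to0$;
\item[(ii)] $\sum_n\alpha_n=\infty$;
\item[(iii)] $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$.
\end{enumerate}

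There are two established ways to prove such theorems. The first, followed in \cite{XAS,Rizvi}, bounds the sequence by induction and then derives two recursive inequalities, for $\|x_{n+1}-x_n\|$ and for $\|x_n-z\|^2$. Each is resolved by Xu's lemma \cite[Lemma 2.5]{Xu}, with a weak compactness argument in between.

The second is due to Maing\'e \cite{Mainge}; see also \cite{SY,AK} and \cite[Lemma 3.1]{Barros}. One bounds the sequence, proves a descent inequality for the residual and a recursive inequality for the error, and distinguishes two cases. If the error is eventually monotone, Xu's lemma applies. Otherwise one studies the steps at which it increases. Sulaver \cite[Theorem 4.3]{Sulaver} gives a recent complete argument of this kind, for a different scheme with an inner implicit step. This method does not use (iii), which was already known to be unnecessary for Halpern's iteration with averaged mappings \cite{CC,Suzuki}.

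We keep Maing\'e's idea of examining only the unfavourable steps, but choose them differently. A step is unfavourable if it ends farther than $\varepsilon$ from $z$ and fails to divide the error by $1+c\alpha_n$, where $c>0$ is a suitable constant. A single inequality, \eqref{key} below, shows both that such steps stay in a bounded set and that they cannot cluster weakly at a fixed point. The parallelogram law shows that they can cluster nowhere else, so there are only finitely many. The preliminary bound, the case distinction and Xu's lemma all become unnecessary. Our contribution is this proof. It also dispenses with (iii), as the work just cited would lead one to expect.

\section{Preliminaries}

We take three textbook facts for granted \cite{BC}. The first is Banach's contraction principle. The second is that every bounded sequence in $H$ has a weakly convergent subsequence. The third is that the metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies
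\begin{equation}\label{proj}
z=P_Kx\iff z\in K\ \text{ and }\ \langle x-z,p-z\rangle\le0\ \text{ for all }p\in K.
\end{equation}

The two lemmas below are standard, and are proved here for completeness. The first contains Browder's demiclosedness principle (see \cite{Opial}), and the second uses the contraction argument of Lions and Stampacchia \cite{LS}.

\begin{lemma}\label{demi}
The set $\Fix(S)$ is closed and convex. If $\{u_k\}$ is bounded, $u_k\rightharpoonup p$ and $u_k-Su_k\to0$, then $p\in\Fix(S)$.
\end{lemma}

\begin{proof}
A point $p$ is fixed if and only if $\|Su-p\|^2\le\|u-p\|^2$ for all $u\in H$ (for ``if'', take $u=p$). Each of these conditions is a closed affine inequality in $p$, which proves the first assertion. For the second, square $\|u_k-Sp\|\le\|u_k-p\|+\|u_k-Su_k\|$ to get
\[
\|p-Sp\|^2+2\langle u_k-p,p-Sp\rangle\le o(1),
\]
and let $k\to\infty$.
\end{proof}

From now on, put
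\[
c=\tfrac13(\bar\gamma-\gamma\alpha)>0 .
\]

\begin{lemma}\label{small}
If $t>0$ and $t\|B\|^2\le2c$, then
\begin{equation}\label{contr}
\|I-tB\|+t\gamma\alpha\le1-2ct .
\end{equation}
Problem \eqref{VI} has exactly one solution $z$, and $z=P_{\Fix(S)}(I-B+\gamma Q)z$.
\end{lemma}

\begin{proof}
For a unit vector $u$,
\[
\|u-tBu\|\le\tfrac12\big(1+\|u-tBu\|^2\big)\le1-t\bar\gamma+\tfrac12t^2\|B\|^2\le1-t\bar\gamma+ct,
\]
which gives \eqref{contr}. For any $t>0$, \eqref{proj} shows that the solutions of \eqref{VI} are the fixed points of $P_{\Fix(S)}(I-tB+t\gamma Q)$. By \eqref{contr}, this mapping is a contraction when $t$ is small.
\end{proof}

\section{General Viscosity Implicit Midpoint Rule}

\begin{theorem}\label{main}
Let $H$ be a real Hilbert space, $S:H\to H$ a nonexpansive mapping with $\Fix(S)\ne\emptyset$, and $Q:H\to H$ a contraction with constant $\alpha\in(0,1)$. Let $B$ be a strongly positive bounded linear operator on $H$ with constant $\bar\gamma$, and let $0<\gamma<\bar\gamma/\alpha$. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then every sequence $\{x_n\}$ satisfying \eqref{rule} converges strongly to the unique solution $z$ of \eqref{VI}.
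\end{theorem}

\begin{proof}
Put $r_n=\|x_n-z\|$, $m_n=\frac12(x_n+x_{n+1})$ and $w=\gamma Qz-Bz$. Fix $\varepsilon>0$. We claim that, for some $N$,
\begin{equation}\label{claim}
r_{n+1}\le\max\Big\{\varepsilon,\ \frac{r_n}{1+c\alpha_n}\Big\}\qquad\text{for all }n\ge N.
\end{equation}
This suffices. Indeed, iteration gives $r_{n+1}\le\max\{\varepsilon,\,r_N/\prod_{k=N}^n(1+c\alpha_k)\}$, and the product tends to infinity because $\sum_k\alpha_k=\infty$. So $r_n\le\varepsilon$ for all large $n$.

Suppose that the inequality in \eqref{claim} fails for all $n$ in an infinite set $J$. From here on $n$ ranges over $J$, and is so large that \eqref{contr} holds with $t=\alpha_n$. Then $r_{n+1}>\varepsilon$, and the closed ball with centre $z$ and radius
\[
R_n=(1+c\alpha_n)r_{n+1}
\]
contains $x_n$ and $x_{n+1}$, hence also $m_n$ and $Sm_n$. Write \eqref{rule} as
\[
x_{n+1}-z-\alpha_nw=(I-\alpha_nB)(Sm_n-z)+\alpha_n\gamma(Qx_n-Qz).
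\]
By \eqref{contr}, the right side has norm at most $(1-2c\alpha_n)R_n\le(1-c\alpha_n)r_{n+1}$. Take the inner product with $x_{n+1}-z$, cancel $r_{n+1}^2$ and divide by $\alpha_n$ to obtain
\begin{equation}\label{key}
c\,r_{n+1}^2\le\langle w,x_{n+1}-z\rangle .
\end{equation}

In particular $r_{n+1}\le\|w\|/c$. So the radii $R_n$ are bounded, and
\[
e_n:=\|x_{n+1}-Sm_n\|=\alpha_n\|\gamma Qx_n-BSm_n\|\to0 .
\]
The midpoint is therefore almost on the boundary of the ball:
\[
R_n\ge\|m_n-z\|\ge\|Sm_n-z\|\ge r_{n+1}-e_n=R_n-o(1).
\]
By the parallelogram law,
\[
\|x_{n+1}-m_n\|^2=\tfrac12(r_n^2+r_{n+1}^2)-\|m_n-z\|^2\le R_n^2-\|m_n-z\|^2\to0 .
\]
Hence $\|x_{n+1}-Sx_{n+1}\|\le e_n+\|m_n-x_{n+1}\|\to0$. By Lemma \ref{demi}, a subsequence of the bounded sequence $\{x_{n+1}\}_{n\in J}$ converges weakly to some $p\in\Fix(S)$. Now \eqref{key} gives $\langle w,p-z\rangle\ge c\varepsilon^2>0$, contrary to \eqref{VI}.
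\end{proof}

The choice $B=I$, $\gamma=1$ gives the convergence of the scheme of Xu {\it et al.} \cite{XAS}, for mappings defined on $H$, without condition (iii).

\begin{corollary}
Let $S$, $Q$ and $\{\alpha_n\}$ be as in Theorem \ref{main}. For every $x_0\in H$, the sequence defined by
\[
x_{n+1}=\alpha_nQx_n+(1-\alpha_n)S\Big(\frac{x_n+x_{n+1}}2\Big)
\]
converges strongly to the unique point $z$ with $z=P_{\Fix(S)}Qz$.
\end{corollary}

\begin{remark}
The statement of \cite[Theorem 3.1]{Rizvi} describes the limit both by \eqref{VI} and by the formula $z=P_{\Fix(S)}Qz$. The latter should read $z=P_{\Fix(S)}(I-B+\gamma Q)z$, as it does in the proof given there. For example, take $H=\mathbb R$, $S=B=I$, $Q\equiv1$ and $\gamma=\frac12$. The constant sequence $x_n=\frac12$ satisfies \eqref{rule}, whereas $P_{\Fix(S)}Q\equiv1$. With this misprint corrected, Theorem \ref{main} contains Rizvi's theorem. We have not used condition (iii), the restriction $\bar\gamma/\alpha<\gamma+1/\alpha$, or the assumptions $B=B^*$ and $\|I-B\|\le1-\bar\gamma$ made in the course of his proof.
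\end{remark}

\begin{remark}
As in \cite{Rizvi}, the theorem concerns a given sequence satisfying \eqref{rule}. The right side of \eqref{rule} is Lipschitz in $x_{n+1}$ with constant $\frac12\|I-\alpha_nB\|$, so the step has a unique solution whenever $\|I-\alpha_nB\|<2$. This holds for all large $n$ by \eqref{contr}, and for every $n$ if $\|I-B\|\le1$. In general an early step may have no solution. For $H=\mathbb R$, $B=6I$, $S=-I$, $Q\equiv1$, $\gamma=1$, $\alpha_0=\frac12$ and $x_0=0$, the first step reads $x_1=\frac12+x_1$.
\end{remark}

\begin{remark}
Conditions (i) and (ii) are both necessary, by examples of the kind used by Halpern \cite{Halpern}. Let $H=\mathbb R$, $B=I$, $\gamma=1$ and $x_0=1$. If $S\equiv0$ and $Q\equiv1$, then $z=0$ and $x_{n+1}=\alpha_n$, so convergence to $z$ forces (i). If $S=I$ and $Q\equiv0$, then $z=0$ and $x_{n+1}=\frac{1-\alpha_n}{1+\alpha_n}x_n$, so convergence to $z$ forces (ii).
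\end{remark}

\begin{remark}
The use of the parallelogram law rests on a familiar principle: a step that barely changes the distance to a fixed point must be short. This is the idea behind the strongly nonexpansive mappings of Bruck and Reich \cite{BR}. The midpoint supplies this property for an arbitrary nonexpansive $S$. The explicit scheme \eqref{explicit} lacks it in general, and our proof does not cover that scheme.
\end{remark}

\section{Applications}

We record what Theorem \ref{main} gives for the three problems considered in \cite{Rizvi}. In each case $B$, $Q$, $\gamma$ and $\{\alpha_n\}$ are as in the theorem, and $\{x_n\}$ satisfies \eqref{rule} with the indicated $S$.

\subsection{Variational Inequalities}

Let $K\subset H$ be nonempty, closed and convex, and let $A:H\to H$ satisfy $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ for some $\mu>0$. For $0<\lambda\le2\mu$ we have
\[
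\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-\lambda(2\mu-\lambda)\|Ax-Ay\|^2,
\]
so $S=P_K(I-\lambda A)$ is nonexpansive. By \eqref{proj}, its fixed points are the points $x^*\in K$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in K$. If such points exist, $\{x_n\}$ converges strongly to the one selected by \eqref{VI}.

\subsection{Fredholm Integral Equations}

Let $g\in L^2[0,1]$, and let $F:[0,1]^2\times\mathbb R\to\mathbb R$ be continuous and $1$-Lipschitz in its last variable. On $H=L^2[0,1]$ put
\[
(Sx)(t)=g(t)+\int_0^1F(t,s,x(s))\,ds .
\]
Then $|(Sx)(t)-(Sy)(t)|\le\|x-y\|_{L^1}\le\|x-y\|_{L^2}$, so $S$ is nonexpansive. If the integral equation $x=Sx$ is solvable, $\{x_n\}$ converges in $L^2$ to a solution.

\subsection{Periodic Solutions of Evolution Equations}

Consider $u'+A(t)u=f(t,u)$, with $A$ and $f$ of period $\omega$ in $t$. Assume that each $v\in H$ is the initial value of a unique mild solution $u_v$ on $[0,\infty)$, that the distance between any two solutions is nonincreasing, and that an $\omega$-periodic solution exists; see Browder \cite{Browder} for this setting. Then $Sv=u_v(\omega)$ is nonexpansive and has a fixed point. Hence $\{x_n\}$ converges strongly to the initial value of an $\omega$-periodic solution.

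\vspace{.5cm}
\noindent{\bf Conclusion:} Strong convergence of the general viscosity implicit midpoint rule follows from the one-step estimate \eqref{claim}, which requires only one inner product inequality, the parallelogram law and demiclosedness. The argument proves Rizvi's theorem under the two conditions on $\{\alpha_n\}$ that are also necessary.

\end{document}
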